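# Exponential Separations Between Gradient and Nongradient Flow Map Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow maps are usually trained with stopgrads, so the updates are not the gradient of any loss. Ordinary losses minimized at the flow map also exist, and one may ask whether a well-designed one could do just as well. We prove two separations, both measured in the $L^2$ norm of the training distribution. On a 15-parameter family of planar Gaussian mixtures with mode separation $2R$, the SGFlow update of Goldstein et al. (2026) has condition number $O(R^{12})$ at the solution. Every twice differentiable per-sample loss that is stationary at the true flow map has condition number $\Omega(R^{-8}e^{R^2/4})$ on some member of the family. We then allow nonsmooth losses that couple any finite number of samples. On data with disconnected support, their gradient flows have worst-case squared error $\Omega(1/(\tau\log\tau))$ at time $\tau$, whereas Meanflow converges exponentially. Both lower bounds allow nonconvex losses, nested model calls, model inverses and ODE solves.

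## 1 Introduction

Diffusion and flow models generate samples by integrating an ODE (Song et al., 2021; Lipman et al., 2023; Albergo et al., 2023). Flow map methods learn the solution operator of that ODE, so that a few network calls replace the integration (Song et al., 2023; Boffi et al., 2025; Geng et al., 2025).

Most of these methods use stopgrads. Goldstein et al. (2026) introduced SGFlow, proved that it is stationary at the true flow map, and showed that its updates are not the gradient of a scalar. They also showed that deleting the stopgrad from Meanflow destroys stationarity. Shen et al. (2026) and Nath et al. (2026) then proved that Meanflow and related stopgrad dynamics converge exponentially in function space.

These results justify stopgrads, but they do not show that anything is lost without them. The self-distillation losses of Boffi et al. (2025) have the right minimizer with no stopgrad at all, and better losses might be found. We ask:

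> Does a nongradient flow achieve anything that the gradient of *no* correct loss can achieve?

It does. We show that:

- On a family of smooth data distributions, SGFlow is polynomially conditioned and every correct per-sample loss is exponentially ill-conditioned (Theorem 1).
- On data with disconnected support, no correct loss on finite batches has an exponentially convergent gradient flow, uniformly over initializations (Theorem 2).

The main idea is that the Hessians of a per-sample loss at *different* data distributions are second derivatives of a single function. This limits how quickly they can change shape, and the geometry of flow maps changes shape much faster.

| | With stopgrad | Any correct loss |
|---|---|---|
| Worst condition number on the mixture family (per-sample) | $O(R^{12})$, SGFlow (**this work**) | $\Omega(R^{-8}e^{R^2/4})$ (**this work**) |
| Worst squared error at time $\tau$, disconnected data (any batch size) | $O(e^{-2\tau})$, Meanflow (Shen et al.; Nath et al.) | $\Omega(1/(\tau\log\tau))$ (**this work**) |

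**Table 1: Gradient versus nongradient training.** Earlier work is discussed in Section 5.

## 2 Background

Draw $X_0\sim\mathcal N(0,I)$ and data $X_1\sim P$ independently. Let $X_t=(1-t)X_0+tX_1$ have density $q_t$ and velocity $v(t,x)=\mathbb E[\dot X_t\mid X_t=x]$. The flow map $f(t,u,\cdot)$ solves $dx=v\,dt$ from time $t$ to time $u\ge t$, and pushes $q_t$ to $q_u$. Writing $f(t,u,x)=x+(u-t)\tilde f(t,u,x)$, we have

$$\partial_t f+(\partial_x f)\,v=0,\qquad \tilde f(t,t,\cdot)=v(t,\cdot).\tag{1}$$

Times are uniform on the diagonal $t=u$ with probability $1/2$, and uniform on $0\le t<u\le1$ otherwise. Errors in $\tilde f$ are measured under the training distribution:

$$\|h\|_P^2=\frac12\int_0^1\mathbb E|h(t,t,X_t)|^2\,dt+\int_0^1\!\!\int_0^u\mathbb E|h(t,u,X_t)|^2\,dt\,du.\tag{2}$$

This is the geometry in which Shen et al. (2026) define functional training dynamics.

**SGFlow.** With $\mathrm{SG}$ denoting stopgrad, the SGFlow update is the derivative in $\theta$ of

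$$\mathcal L_{\rm sg}=\mathbb E\Big[\big|\partial_tf_\theta+(\partial_xf_\theta)\dot X_t\big|^2-\big|(\partial_xf_\theta)\big(\dot X_t-\mathrm{SG}[\tilde f_\theta(t,t,X_t)]\big)\big|^2\Big].\tag{3}$$

**Scalar losses.** A *batch loss of size $n$* is any functional

$$\mathcal J_P(\tilde f)=\mathbb E\,\ell\big(\tilde f;X_1^{(1)},\dots,X_1^{(n)},\omega\big),\qquad X_1^{(k)}\overset{\text{iid}}\sim P.\tag{4}$$

Here $\omega$ collects auxiliary randomness, such as times and noise, independent of the data. Neither $\ell$ nor the law of $\omega$ depends on $P$, but $\ell$ may depend on the whole function $\tilde f$ in any way. A *per-sample loss* has $n=1$, and averaging one over a minibatch does not change $\mathcal J_P$. Examples are maximum likelihood, and flow matching plus any self-distillation penalty without stopgrads.

**Conventions.** For a bilinear form we write $M[\mu]=M[\mu,\mu]$. In Section 3 and Appendix A, $c$ and $C$ are positive absolute constants that may change from line to line, and $R$ exceeds an absolute constant.

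## 3 Method

We compare all training rules on one well-specified model, as Goldstein et al. (2026) do for Meanflow on Gaussians. Define four laws on the line:

$$\pi_{-1}=\delta_{-2R},\qquad\pi_0=\delta_0,\qquad\pi_1=\delta_{2R},\qquad\pi_*=\mathrm{Unif}[-2R,2R].$$

With $i,j\in\{-1,0,1,*\}$, let

$$\pi_\theta=\sum_{i,j}\theta_{ij}\,\pi_i\otimes\pi_j,\qquad P_\theta=\pi_\theta*\mathcal N(0,I_2),\qquad\Theta=\Big\{\theta:\ \sum\theta_{ij}=1,\ \theta_{ij}>e^{-2R^2}\Big\}.$$

Thus $P_\theta$ is a $3\times3$ grid of unit Gaussians, with an adjustable amount of mass bridging the gaps. The model $\tilde f_\theta$ is the exact flow map of $P_\theta$. The data distribution is $P_p$ for some $p\in\Theta$, and we abbreviate the subscript $P_p$ to $p$.

On the tangent space $T=\{\mu:\sum\mu_{ij}=0\}$, the squared error is described by

$$G_p[\mu]=\big\|\partial_\mu\tilde f_\theta|_{\theta=p}\big\|_p^2,$$

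where $\partial_\mu$ is the derivative in $\theta$ along $\mu$. This form is positive definite (Lemma 1). The *condition number* of a symmetric form $M$ at $p$ is

$$\kappa_p(M)=\frac{\max_{\mu\ne0}M[\mu]/G_p[\mu]}{\min_{\mu\ne0}M[\mu]/G_p[\mu]},$$

and is $\infty$ unless $M$ is positive definite. It is unchanged by rescaling $M$ or reparameterizing the model.

> **Theorem 1.**
>
> **(a)** For all $p,\theta\in\Theta$, the SGFlow update at $\theta$ with data $P_p$ equals $S_\theta[\theta-p,\cdot\,]$, where $S_\theta$ is symmetric and
> $$\tfrac12G_\theta\le S_\theta\le CR^{12}G_\theta.$$
> So $p$ is the only stationary point, and the Jacobian $S_p$ of the update there has $\kappa_p(S_p)\le CR^{12}$.
>
> **(b)** Let $\mathcal J$ be any per-sample loss such that, for every $p\in\Theta$, the map $\theta\mapsto\mathcal J_p(\tilde f_\theta)$ is $C^2$ and stationary at $\theta=p$. Let $H_p$ be its Hessian there. Then for some $p\in\Theta$,
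> $$\kappa_p(H_p)\ge cR^{-8}e^{R^2/4}.$$
>
> **(c)** The flow matching loss satisfies the hypotheses of (b) and has $\kappa_p(H_p)\le e^{CR^2}$ for all $p\in\Theta$. So the order $R^2$ of the exponent in (b) is optimal.

The proof is in Appendix A.

**Intuition.** Moving weight between two modes forces mass across the gap between them. If the bridge carries weight $m\ge e^{-R^2/2}$, such a move has squared length about $1/m$ in $G$. Horizontal and vertical gaps have separate bridges. An exponentially small change in the data can therefore turn a geometry in which horizontal moves dominate into one in which vertical moves dominate.

A loss cannot follow this reversal. Its Hessians satisfy $H_p=\nabla^2\Psi(p)$ for a single function $\Psi$. The symmetry of the third derivatives of $\Psi$ implies that the $H$-energy of a closed loop of distributions changes slowly as the loop is displaced, unless $H$ is already ill-conditioned. We apply this to horizontal and vertical loops at once.

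SGFlow has no such constraint. On this family it reduces to flow matching with the frozen weight $(\partial_xf_\theta)^\top\partial_xf_\theta$, and this weight tracks the bridges.

**Convergence.** Taking steps of size $\eta>0$ in the geometry (2) gives an iteration with linearization $I-\eta G_p^{-1}M$ at the solution, where $M=S_p$ or $H_p$. For SGFlow, the step $\eta=cR^{-12}$ converges locally with factor $1-cR^{-12}$ for every $p$. For a scalar loss, at the $p$ given by (b), every step size has spectral radius at least

$$\frac{\kappa_p-1}{\kappa_p+1}\ge1-CR^8e^{-R^2/4}.$$

This includes step sizes tuned with knowledge of $p$.

**Larger models and dimension.** Enlarging the model can only widen the range of $H_p[\mu]/G_p[\mu]$. So (b) applies to every model that contains the family smoothly.

Appending independent standard Gaussian coordinates to the data changes neither $G$ nor $S$. For even $d$, place the plane along the normalized indicator vectors of the two halves of the coordinates, and take $R=\sqrt{d/8}$. All centers then lie in $[-1,1]^d$, and the separation is $O(d^6)$ against $\Omega(d^{-4}e^{d/32})$.

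**Nongradient flow.** Since $S_p$ is symmetric, SGFlow has no curl at the solution. Its advantage comes from the fact that the field $\theta\mapsto S_\theta$ is not a Hessian. By Theorem 1, it is exponentially far from every Hessian, even after rescaling by an arbitrary positive function of $\theta$.

## 4 Do Larger Batches Help?

Theorem 1(b) needs $n=1$. If $\hat p(X_1)$ is an unbiased estimate of $p$ with entries summing to one, the pair loss

$$\tfrac12G_\theta\big[\theta-\hat p(X_1^{(1)}),\ \theta-\hat p(X_1^{(2)})\big]$$

has Hessian exactly $G_p$. When the gaps are empty, however, no batch size is enough.

Let $P_0,P_1$ now be any two laws on $\mathbb R^d$ with disjoint compact supports, such as two classes of a finite training set. For $\theta\in(0,1)$, let $\tilde f_\theta$ be the flow map of $P_\theta=(1-\theta)P_0+\theta P_1$. It is smooth for $u<1$.

A *descent curve* for $\mathcal J_p$ is a locally absolutely continuous curve $(\tilde f^\tau)_{\tau\ge0}$, in the norm (2), with

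$$\frac12\int_0^\infty\|\partial_\tau\tilde f^\tau\|_p^2\,d\tau\le\mathcal J_p(\tilde f^0)-\inf\mathcal J_p.\tag{5}$$

Gradient flows satisfy (5) by energy dissipation. So do linearly interpolated iterates, with $\tau=\sum_k\eta_k$, whenever step $k$ lowers the loss by at least $\|\tilde f^{k+1}-\tilde f^k\|_p^2/(2\eta_k)$. This covers proximal steps and gradient descent with sufficient decrease.

The comparison is with the functional Meanflow dynamics

$$\partial_\tau\tilde f=-2\big(\tilde f-v_p-(u-t)(\partial_t\tilde f+(\partial_x\tilde f)v_p)\big).\tag{6}$$

> **Theorem 2.** Let $\mathcal J$ be a batch loss of any finite size, on a model class containing every $\tilde f_\theta$. Suppose that for all $p,\theta\in(0,1)$, the value $\mathcal J_p(\tilde f_\theta)$ is finite and $\tilde f_p$ minimizes $\mathcal J_p$.
>
> **(a)** For almost every $p$ there is $c>0$ with the following property. For every sufficiently large $\tau$ there is $\theta$ such that every descent curve from $\tilde f^0=\tilde f_\theta$ has
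> $$\|\tilde f^\tau-\tilde f_p\|_p^2\ \ge\ \tfrac14\|\tilde f^0-\tilde f_p\|_p^2\ \ge\ \frac{c}{\tau\log\tau}.$$
> As $\tau\to\infty$, $\theta\to p$ and the initial errors stay bounded.
>
> **(b)** For all $p,\theta,\tau$, the pointwise solution of (6) from $\tilde f^0=\tilde f_\theta$ has
> $$\|\tilde f^\tau-\tilde f_p\|_p^2\le e^{-2\tau}\|\tilde f^0-\tilde f_p\|_p^2.$$

The proof is in Appendix B. Part (b) is the calculation of Shen et al. (2026) and Nath et al. (2026). We repeat it because the velocity here is singular at $t=1$.

The slow instances are fine-tuning problems: a perfectly trained model must adapt to a small change in class proportions. Meanflow halves its error in time $\log2$. For a scalar loss the halving time is unbounded.

## 5 Related work

*Flow maps.* Goldstein et al. (2026) prove stationarity for SGFlow and exhibit nonzero curl. Shen et al. (2026) characterize the stationary points of a class of stopgrad objectives and solve their functional dynamics. Nath et al. (2026) obtain the same closed forms, add $L^2$ rates, and show that finite steps can diverge. The negative results on scalar losses in this literature concern particular objectives, chiefly Meanflow with its stopgrad deleted. We know of no earlier lower bound over all correct losses, and no earlier bound on the conditioning of SGFlow. That maps onto separated modes must be steep is known (Salmona et al., 2022), but steepness alone does not distinguish between training rules.

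*Elicitation.* The identity $H=\nabla^2\Psi$ is the classical representation of proper scoring rules (Savage, 1971; Osband, 1985). The closest conceptual precedent is the efficiency gap of Dimitriadis et al. (2020). They observe that integrability makes losses scarcer than estimating equations, and deduce a gap in asymptotic variance. Theorem 1 needs a quantitative obstruction that excludes even exponentially rough approximation by a Hessian, and the loop argument supplies it. Bellemare et al. (2017) show that Wasserstein losses have biased sample gradients. Theorem 2 exploits a related mismatch between transport distances and sample averages, for arbitrary losses.

*Reinforcement learning.* The Bellman error is not learnable from data in general (Sutton and Barto, 2018, §11.6). Schoknecht and Merke (2003) prove that TD(0) converges faster than residual gradient descent in a tabular setting. Both results concern one particular scalar loss.

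## 6 Discussion and Limitations

**Geometry.** The theorems concern population updates in the norm (2). They do not analyze sampling noise or a particular network. A preconditioner such as Newton's can repair the Hessian in Theorem 1(b), but it must itself be exponentially ill-conditioned relative to (2).

**Scope.** Theorem 1 gives local rates, and its upper bound is proved only for the mixture family. Theorem 2 is a worst case over warm starts, and its upper bound is in continuous time. Adversarial objectives are not of the form (4) and are not covered. We do not claim that the constant $1/4$, the power $12$ or the rate in Theorem 2(a) is optimal.

**Model selection.** One consequence does not involve an optimizer. If $H_p$ in Theorem 1(b) is positive definite, move from $p$ along its two extreme directions relative to $G_p$. This gives two models arbitrarily close to the truth, where the one with *lower* expected validation loss has squared error larger by a factor $cR^{-8}e^{R^2/4}$.

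## References

- Albergo, Boffi, Vanden-Eijnden (2023). Stochastic interpolants: a unifying framework for flows and diffusions.
- Bellemare et al. (2017). The Cramér distance as a solution to biased Wasserstein gradients.
- Boffi, Albergo, Vanden-Eijnden (2025). How to build a consistency model: learning flow maps via self-distillation.
- Dimitriadis, Fissler, Ziegel (2020). The efficiency gap. arXiv:2010.14146.
- Geng, Deng, Bai, Kolter, He (2025). Mean flows for one-step generative modeling.
- Goldstein, Uppal, Singhal, Puli, Ranganath (2026). Flow map learning via nongradient vector flow. arXiv:2607.26398.
- Hille, Szegő, Tamarkin (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* 3.
- Lipman, Chen, Ben-Hamu, Nickel, Le (2023). Flow matching for generative modeling. ICLR.
- Nath, Stanic, Bose, Gidel, Bertrand (2026). On the stability and convergence of flow map training. arXiv:2610.20674.
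- Osband (1985). *Providing Incentives for Better Cost Forecasting.* PhD thesis, UC Berkeley.
- Salmona, De Bortoli, Delon, Desolneux (2022). Can push-forward generative models fit multimodal distributions? NeurIPS.
- Savage (1971). Elicitation of personal probabilities and expectations. *JASA* 66.
- Schoknecht, Merke (2003). TD(0) converges provably faster than the residual gradient algorithm. ICML.
- Shen, Goldstein, Wang, Puli, Ranganath (2026). How I learned to stop worrying and love StopGrads. arXiv:2609.16222.
- Song et al. (2021). Score-based generative modeling through stochastic differential equations. ICLR.
- Song, Dhariwal, Chen, Sutskever (2023). Consistency models. ICML.
- Sutton, Barto (2018). *Reinforcement Learning: An Introduction*, 2nd ed.

## A Proofs for Conditioning

### A.1 Closed-form quantities

Fix $p\in\Theta$ and omit it from the notation. Let $\sigma_t^2=(1-t)^2+t^2\in[\frac12,1]$ and $b_t=(1-t)/\sigma_t^2\in[0,2]$. Let $\rho_i(t,\cdot)$ be the density of $\int\mathcal N(tz,\sigma_t^2)\,\pi_i(dz)$, so that $q_t=\sum p_{ij}\,\rho_i\otimes\rho_j$. Gaussian conditioning gives

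$$v(t,x)=\frac{2t-1}{\sigma_t^2}x+b_t\bar z,\qquad\bar z=\frac{\int ze^{\Xi}\,d\pi_p}{\int e^{\Xi}\,d\pi_p},\qquad\Xi=\frac{t\,z\cdot x-t^2|z|^2/2}{\sigma_t^2}.\tag{7}$$

Here $|z|\le3R$. Since $\partial_x\bar z$ is $t/\sigma_t^2$ times the posterior covariance of $z$, we have $|\partial_xv|\le CR^2$. For $\mu\in T$,

$$\partial_\mu v=b_t\frac{\int(z-\bar z)e^\Xi\,d\pi_\mu}{\int e^\Xi\,d\pi_p}=\frac{1-t}{t}\nabla_x\frac{\partial_\mu q_t}{q_t},\qquad|\partial_\mu v|\le12R\sum_{i,j}|\mu_{ij}|\frac{\rho_i\otimes\rho_j}{q_t}.\tag{8}$$

The second equality follows from $\nabla\log q_t=(t\bar z-x)/\sigma_t^2$. For fixed $R$, all derivatives of $v$ and $f$ used below grow at most linearly in $x$, so we may differentiate under expectations.

Let $Y_r=f(0,r,X_0)\sim q_r$. By (7),

$$\frac d{dr}\frac{Y_r}{\sigma_r}=\frac{b_r}{\sigma_r}\bar z(r,Y_r),\qquad\frac d{dr}\frac r{\sigma_r}=\frac{b_r}{\sigma_r}.\tag{9}$$

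In particular $|Y_r|\le|X_0|+3R$.

The matrix $D(r,u)=\partial_xf(r,u,Y_r)$ solves $\partial_rD=-D\,\partial_xv(r,Y_r)$ with $D(u,u)=I$. Set $g_\mu(r,u)=D(r,u)\,\partial_\mu v(r,Y_r)$. Variation of constants gives

$$h_\mu(t,u):=(\partial_\mu\tilde f)(t,u,Y_t)=\frac1{u-t}\int_t^ug_\mu(r,u)\,dr,\tag{10}$$

with $h_\mu=g_\mu$ on the diagonal. Taking expectations over $X_0$ and $(t,u)$, we have $G_p[\mu]=\mathbb E|h_\mu|^2$. We define

$$S_p[\mu,\nu]:=2\,\mathbb E\,[g_\mu\cdot g_\nu].$$

### A.2 Lemma: crude bounds

**Lemma 1.** *There is an absolute $C_0$ such that for all $p\in\Theta$ and $\mu\in T$,*

$$|g_\mu|^2\le e^{C_0R^2}|\mu|^2\quad\text{pointwise},\qquad G_p[\mu]\ge\frac12\int_0^1\mathbb E|\partial_\mu v(t,Y_t)|^2dt\ge e^{-C_0R^2}|\mu|^2.$$

*Proof.* The first bound follows from (8), from $\rho_i\otimes\rho_j/q_t\le1/p_{ij}\le e^{2R^2}$, and from Grönwall's bound $|D|\le e^{CR^2}$.

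For the second, fix $t\in[\frac12,\frac34]$. In $L^2[-3R,3R]$, for distinct $i,j\in\{-1,0,1\}$,

$$\|\rho_i\|^2\ge c,\qquad\|\rho_*\|^2\ge c/R,\qquad\langle\rho_i,\rho_j\rangle\le Ce^{-cR^2},\qquad\langle\rho_i,\rho_*\rangle\le\sup\rho_*\le1/(2R).$$

The normalized Gram matrix is thus $I+O(R^{-1/2})$, and the Gram matrix is at least $(c/R)I$. Taking its tensor square, on $B=[-3R,3R]^2$ and for every real $\lambda$,

$$\|\partial_\mu q_t-\lambda q_t\|_{L^2(B)}^2\ge cR^{-2}|\mu-\lambda p|^2\ge cR^{-2}|\mu|^2.$$

The last step uses $|\lambda|=|\sum(\mu-\lambda p)_{ij}|\le4|\mu-\lambda p|$.

On $B$ we have $e^{-CR^2}\le q_t\le1$. Let $\lambda$ be the mean of $\partial_\mu q_t/q_t$ over $B$. The Poincaré inequality and (8) give

$$\|\partial_\mu q_t-\lambda q_t\|_{L^2(B)}^2\le CR^2\int_B\Big|\nabla\frac{\partial_\mu q_t}{q_t}\Big|^2dx\le e^{CR^2}\,\mathbb E|\partial_\mu v(t,Y_t)|^2.$$

Combine the two displays and integrate in $t$. ∎

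### A.3 Lemma: SGFlow matches the error geometry

**Lemma 2.** *For all $p\in\Theta$, $\ \frac12G_p\le S_p\le CR^{12}G_p$.*

*Proof.* Fix $\mu$ and omit it. Hardy's inequality applied to (10) gives $\int_0^u|h|^2dt\le4\int_0^u|g|^2dt$. Since $h=g$ on the diagonal, the lower bound follows. To reverse Hardy's inequality, we approximate $g$ by piecewise polynomials of degree $O(R^2)$.

**Discarding large noise.** In the plane, $\mathbb P(|X_0|>2\sqrt{C_0}R)=e^{-2C_0R^2}$. By Lemma 1 this event contributes at most $G_p[\mu]$ to $\mathbb E|g|^2$. From now on fix $|X_0|\le2\sqrt{C_0}R$, so that $|Y_r|\le CR$.

**Analytic extension.** Fix $u$ and $r_0\in[0,u]$. Consider complex $(t,x)$ with $|t-r_0|\le c/R^2$ and $|x-Y_{r_0}|\le c/R$. There $|\partial_t\Xi|\le CR^2$ and $|\partial_x\Xi|\le CR$. For small $c$, the exponent $\Xi$ therefore differs from its value at $(r_0,Y_{r_0})$ by at most $1/4$, uniformly in $z$. Since $e^{1/4}-1<1/3$,

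$$\int|e^\Xi|\,d\pi_p\le2\,\Big|\int e^\Xi\,d\pi_p\Big|.$$

So (7) and (8) extend holomorphically to this set, with $|v|\le CR$, $|\partial_xv|\le CR^2$ and $|\partial_\mu v|\le e^{CR^2}|\mu|$.

By the existence theorem for holomorphic ODEs, $Y$ extends to a disc $|r-r_0|\le\delta$ with $\delta=c/R^2$, and stays in this set. The linear equation for $D$ extends $D(\cdot,u)$ to the same disc and increases its norm by at most a constant factor. Hence $g(\cdot,u)$ is holomorphic on the disc and bounded there by $e^{CR^2}|\mu|$.

**Polynomial approximation.** Split $[0,u]$ into $k=\lceil2/\delta\rceil$ equal intervals, and let $I$ be one of them. Let $Q$ be the Taylor polynomial of degree $N$ of

$$(u-t)h(t,u)=\int_t^ug(r,u)\,dr$$

at the left endpoint of $I$. By Cauchy's estimates, on $I$,

$$|g+Q'|\le\varepsilon:=2^{1-N}e^{CR^2}|\mu|,\qquad|(u-t)h-Q|\le\varepsilon|I|.$$

The $L^2$ Markov inequality (Hille et al., 1937) states that $\|Q'\|_{L^2(I)}\le CN^2|I|^{-1}\|Q\|_{L^2(I)}$ for polynomials of degree at most $N$. Since $u-t\le k|I|$,

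$$\|g\|_{L^2(I)}\le CN^2\big(k\|h\|_{L^2(I)}+\varepsilon|I|^{1/2}\big).$$

Squaring and summing over the intervals,

$$\int_0^u|g|^2dt\le CN^4\Big(k^2\int_0^u|h|^2dt+\varepsilon^2\Big).$$

By Lemma 1 we can choose $N\le CR^2$ with $\varepsilon^2\le G_p[\mu]$. Also $k\le CR^2$. Integrate over $u$ and $X_0$, and add the diagonal and the discarded event. This gives $\mathbb E|g|^2\le CR^{12}G_p[\mu]$. ∎

### A.4 Lemma: a loop identity for scalar losses

**Lemma 3.** *Let $H$ be as in Theorem 1(b). Let $\gamma(a,m)\in\Theta$ be smooth and $2\pi$-periodic in $a$. With subscripts on $\gamma$ denoting derivatives,*

$$\frac d{dm}\int_0^{2\pi}H_\gamma[\gamma_a]\,da=\int_0^{2\pi}\Big(H_\gamma[\gamma_a,\gamma_{am}]-H_\gamma[\gamma_{aa},\gamma_m]\Big)da.$$

*Proof.* A per-sample loss is linear in the data distribution, so $\mathcal J_p(\tilde f_\theta)=\langle p,L(\theta)\rangle$ for some $L:\Theta\to\mathbb R^{16}$. This map is $C^2$ because $\Theta$ spans $\mathbb R^{16}$.

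Stationarity says $\langle p,\partial_\nu L(p)\rangle=0$ for all $p\in\Theta$ and $\nu\in T$. Differentiating this identity along $\mu\in T$ gives

$$H_p[\mu,\nu]=-\langle\mu,\partial_\nu L(p)\rangle.$$

Set $\Psi(p)=-\langle p,L(p)\rangle$. By stationarity, $\partial_\mu\Psi=-\langle\mu,L\rangle$. So $\Psi$ is $C^3$ and $H=\nabla^2\Psi$.

The third derivatives of $\Psi$ are symmetric, so they cancel in

$$\partial_m\big(H_\gamma[\gamma_a,\gamma_a]\big)-\partial_a\big(H_\gamma[\gamma_a,\gamma_m]\big)=H_\gamma[\gamma_a,\gamma_{am}]-H_\gamma[\gamma_{aa},\gamma_m].$$

Integrate over a period. ∎

### A.5 Lemma: the error geometry on a family of tori

Let $m_0=e^{-R^2/2}$. For $m\in[m_0,\frac12]$, define weights $w(\alpha,m)$ by

$$w_i=(1-m)\Big(\frac13+\frac16\cos\Big(\alpha+\frac{2\pi i}3\Big)\Big)\quad(i=-1,0,1),\qquad w_*=m.$$

They sum to one, and the first three are at least $1/12$. Put

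$$\gamma=w(\alpha,m)\otimes w(\beta,\hat m)\in\Theta.$$

For fixed $(m,\hat m)$, this is a torus of product distributions.

**Lemma 4.** *With $\Lambda=CR^4$ and $G=G_\gamma$:*

1. $G[\gamma_\alpha],\ G[\gamma_{\alpha\alpha}],\ G[\gamma_m],\ G[\gamma_{\alpha m}]\le\Lambda/m$;
2. $G[\gamma_{\beta m}]\le\Lambda/(m\hat m)$;
3. $G[\gamma_\alpha]\ge1/(\Lambda m)$.

*The same bounds hold with $(\alpha,m)$ and $(\beta,\hat m)$ exchanged.*

*Proof.* At $\gamma$ the two coordinates flow independently. In this proof $q_t$, $Y_t$ and $f$ refer to the first coordinate, and hats refer to the second. If $F_t$ is the CDF of $q_t$, then

$$F_u(f(t,u,x))=F_t(x).\tag{11}$$

So $D(r,u)$ is diagonal, with entries $q_r(Y_r)/q_u(Y_u)$ and $\hat q_r(\hat Y_r)/\hat q_u(\hat Y_u)$.

**A moment bound.** For $r\le u$ let $W_{r,u}=\sum_i\rho_i(r,Y_r)/q_u(Y_u)$, summing over all four components. We claim that

$$\mathbb E\,W_{r,r}^2\le24/m,\qquad\mathbb E\,W_{r,u}^2\le CR^2/m.\tag{12}$$

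The first holds because $W_{r,r}\le1/\min_iw_i\le6/m$ and $\mathbb E\,W_{r,r}=4$.

For the second, if $|y|\le2Ru$ then the set of $z\in[-2R,2R]$ with $|y-uz|\le1$ has length at least one. So $q_u(y)\ge m\rho_*(u,y)\ge cm/R$. The $\rho_i$ are bounded, so the event $|Y_u|\le2Ru$ contributes at most

$$C\int_{|y|\le2Ru}\frac{dy}{q_u(y)}\le CR^2/m.$$

Suppose next that $Y_u>2Ru$. By (9), $\zeta_r=(Y_r-2Rr)/\sigma_r$ is nonincreasing, so $\zeta_r\ge\zeta_u>0$. With $\phi$ the standard normal density,

$$\rho_i(r,Y_r)\le\phi(\zeta_r)/\sigma_r\le\sqrt2\,\phi(\zeta_u),\qquad q_u(Y_u)\ge\phi(\zeta_u)/12.$$

Thus $W_{r,u}\le48\sqrt2$. The case $Y_u<-2Ru$ is symmetric, and (12) follows.

**Upper bounds.** Each vector in item 1 has the form $\mu=\xi\otimes\hat w$ with $\sum\xi_i=0$ and $|\xi_i|\le1$. This perturbation preserves the product structure and the second factor. So the second component of $\partial_\mu v$ vanishes, and (8) gives $|g_\mu(r,u)|\le12R\,W_{r,u}$.

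The vector in item 2 has all entries bounded by one, and (8) gives

$$|g_\mu(r,u)|\le12R\big(W_{r,u}\hat W_{r,r}+W_{r,r}\hat W_{r,u}\big).$$

Both items now follow from (12), independence of the coordinates, and Jensen's inequality in (10).

**Lower bound.** Let $\xi=\partial_\alpha w$. Since $\sin^2(\alpha-\frac{2\pi}3)+\sin^2(\alpha+\frac{2\pi}3)\ge\frac12$, one of $|\xi_{-1}|,|\xi_1|$ is at least $1/24$. By reflection, assume it is $|\xi_{-1}|$.

With $\Phi$ the standard normal CDF, differentiating (11) gives

$$(\partial_\alpha f)(t,u,Y_t)=\frac{M_t(Y_t)-M_u(Y_u)}{q_u(Y_u)},\qquad M_t(x)=\sum_{i=-1}^1\xi_i\,\Phi\Big(\frac{x-2Rit}{\sigma_t}\Big).$$

Since $\sum\xi_i=0$, we have $|M_t|\le CRt\le1/100$ for $t\le c/R$.

Now let $u\ge1-1/R$ and $|y+Ru|\le1/R$. For large $R$, $|M_u(y)-\xi_{-1}|\le1/100$. The distance from $y$ to each center $2Riu$ is at least $Ru-1/R$, and

$$\frac{(Ru-1/R)^2}{\sigma_u^2}\ge R^2-\frac{R^2(1-u)^2+2u}{\sigma_u^2}\ge R^2-6.$$

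Hence $q_u(y)\le C(m_0+m)\le Cm$. For such $t$ and $u$,

$$\mathbb E|\partial_\alpha\tilde f|^2\ge\mathbb E|\partial_\alpha f|^2\ge c\int_{|y+Ru|\le1/R}\frac{dy}{q_u(y)}\ge\frac c{Rm}.$$

These time pairs have probability at least $c/R^2$. So $G[\gamma_\alpha]\ge c/(R^3m)$, which proves item 3. ∎

### A.6 Theorem 1

*Proof.* **Part (a).** By (1), on the family the functional (3) is

$$\mathbb E\Big[|(\partial_xf_\theta)(\dot X_t-v_\theta)|^2-|(\partial_xf_\theta)(\dot X_t-\mathrm{SG}[v_\theta])|^2\Big].$$

The derivatives falling on $\partial_xf_\theta$ cancel. After conditioning on $X_t\sim q_t^p$, the update in direction $\mu$ is

$$2\,\mathbb E\big[(\partial_xf_\theta)(v_\theta-v_p)\cdot(\partial_xf_\theta)\,\partial_\mu v_\theta\big].$$

Both $q_t^\theta$ and $q_t^\theta v_\theta$ are linear in $\theta$, so the product rule gives

$$q_t^\theta\,\partial_{\theta-p}v_\theta=q_t^p\,(v_\theta-v_p).$$

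The update therefore equals $S_\theta[\theta-p,\mu]$. Lemma 2 gives the bounds on $S_\theta$.

**Part (b).** Put

$$K=\frac{e^{R^2/4}}{10\Lambda^2},\qquad m_1=\frac1{4K\Lambda^2}=\frac52e^{-R^2/4}\in[m_0,\tfrac12].$$

Suppose, for a contradiction, that $\kappa_\gamma(H_\gamma)\le K$ on every torus with $m,\hat m\in[m_0,m_1]$. At these points $H$ is positive definite, and for $\mu\ne0$,

$$H[\nu]\le K\,\frac{G[\nu]}{G[\mu]}\,H[\mu].\tag{13}$$

For $a\in\{\alpha,\beta\}$, define the energy $\mathcal E_a(m,\hat m)=\iint H_\gamma[\gamma_a]\,d\alpha\,d\beta>0$.

*The ratio of energies must reverse.* At $(m,\hat m)=(m_0,m_1)$, Lemma 4 and (13) give

$$H[\gamma_\beta]\le K\Lambda^2\frac{m_0}{m_1}H[\gamma_\alpha]=\frac1{25}H[\gamma_\alpha].$$

So $\log(\mathcal E_\alpha/\mathcal E_\beta)\ge\log25>3$ at $(m_0,m_1)$. In the same way it is less than $-3$ at $(m_1,m_0)$.

*The energies change slowly.* Fix $\hat m=m_1$ and let $m\in[m_0,m_1]$. For both $a=\alpha$ and $a=\beta$, Lemma 4 gives

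$$\frac{G[\gamma_{am}]}{G[\gamma_a]}\le\frac{\Lambda^2}m,\qquad\frac{G[\gamma_{aa}]}{G[\gamma_a]}\le\Lambda^2,\qquad\frac{G[\gamma_m]}{G[\gamma_a]}\le\Lambda^2\frac{m_1}m.$$

Apply Lemma 3 in the variable $a$, and integrate over the other angle. Cauchy–Schwarz for $H$ and (13) yield

$$|\partial_m\log\mathcal E_a|\le\Lambda\sqrt{K/m}+K\Lambda^2\sqrt{m_1/m}.$$

The integral of the right side over $[0,m_1]$ is

$$2\Lambda\sqrt{Km_1}+2K\Lambda^2m_1=\tfrac32.$$

So $\log(\mathcal E_\alpha/\mathcal E_\beta)$ changes by at most $3$ from $(m_0,m_1)$ to $(m_1,m_1)$. With the coordinates exchanged, the same argument bounds its change from $(m_1,m_1)$ to $(m_1,m_0)$ by $3$.

The total change is at most $6$, which contradicts the reversal. Hence some $p$ has $\kappa_p(H_p)>K=cR^{-8}e^{R^2/4}$.

**Part (c).** The loss $\int_0^1\mathbb E|\tilde f_\theta(t,t,X_t)-\dot X_t|^2dt$ is smooth and minimized at $\theta=p$. Its Hessian is $H_p[\mu]=2\int_0^1\mathbb E|\partial_\mu v|^2dt$. Lemma 1 and (10) give $e^{-CR^2}G_p\le H_p\le4G_p$. ∎

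## B Proofs for Batch Losses

We use the family of Section 4. Constants may now depend on $P_0$, $P_1$, $p$ and the loss.

### B.1 Lemma: a small reweighting moves the flow map far

**Lemma 5.** *If $\delta=\theta-p>0$ is small enough, then $\|\tilde f_\theta-\tilde f_p\|_p^2\ge c\,\delta/\sqrt{\log(1/\delta)}$.*

*Proof.* Let $\Delta$ be the distance between the two supports, and let $U_0,U_1$ be their $\Delta/3$-neighborhoods. Write $q_t^\theta$ for the interpolant marginal of $P_\theta$.

Both $q_t^0$ and $q_t^1$ tend to $\mathcal N(0,I)$ in total variation as $t\to0$. Since $q_t^\theta-q_t^p=\delta(q_t^1-q_t^0)$, there is $t_0\in(0,\frac12)$ such that $q_t^\theta$ and $q_t^p$ differ by at most $\delta/4$ on every event when $t\le t_0$.

Also $|X_u-X_1|=(1-u)|X_0-X_1|$. If $0<1-u\le c/\sqrt{\log(1/\delta)}$, a Gaussian tail bound gives

$$q_u^\theta(U_1)\ge\theta-\delta/8,\qquad q_u^p(U_0)\ge1-p-\delta/8.$$

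For such $t,u$ and $X\sim q_t^p$, it follows that

$$\mathbb P\big(f_\theta(t,u,X)\in U_1\big)\ge\theta-3\delta/8,\qquad\mathbb P\big(f_p(t,u,X)\in U_0\big)\ge1-p-\delta/8.$$

Both events occur with probability at least $\delta/2$, and then $|\tilde f_\theta-\tilde f_p|\ge\Delta/3$. Integrate over these time pairs. ∎

### B.2 Lemma: a small reweighting barely changes the loss

**Lemma 6.** *Under the hypotheses of Theorem 2, for almost every $p$ there is $B<\infty$ such that, for every small $\delta>0$, some $\theta\in[p+\delta,p+2\delta]$ satisfies*

$$\mathcal J_p(\tilde f_\theta)-\mathcal J_p(\tilde f_p)\le B\delta^2.$$

*Proof.* By (4), $j_\theta(r)=\mathcal J_r(\tilde f_\theta)$ is a polynomial in $r$. So the sets $A_k=\{\theta:\|j_\theta\|_{C^2[0,1]}\le k\}$, for $k\in\mathbb N$, cover $(0,1)$.

For nonempty $A_k$ put $\psi_k=\inf_{\theta\in A_k}j_\theta$. Since $\tilde f_\theta$ minimizes $\mathcal J_\theta$, we have $\psi_k(\theta)=j_\theta(\theta)$ on $A_k$.

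The function $\psi_k(r)-kr^2/2$ is finite and concave. By Alexandrov's theorem, at almost every $p$ there are an affine function $l$ and a constant $B'$ with $|\psi_k(r)-l(r)|\le B'(r-p)^2$ near $p$. By the Lebesgue density theorem, almost every point of $A_k$ has outer density one in $A_k$. This form of the theorem does not require measurability.

So almost every $p\in(0,1)$ belongs to some $A_k$ and has both properties. For small $\delta$, choose $\theta\in A_k\cap[p+\delta,p+2\delta]$. Then

$$\begin{aligned}j_\theta(p)&\le2j_\theta(\theta)-j_\theta(2\theta-p)+k(\theta-p)^2\\&\le2\psi_k(\theta)-\psi_k(2\theta-p)+k(\theta-p)^2\\&\le l(p)+(6B'+k)(\theta-p)^2.\end{aligned}$$

Finally, $l(p)=\psi_k(p)=j_p(p)$. ∎

### B.3 Theorem 2

*Proof.* Jensen's inequality gives $\|\tilde f_\theta\|_\theta^2\le\mathbb E|X_1-X_0|^2\le C$. Also $q_t^p\le\max\{\frac p\theta,\frac{1-p}{1-\theta}\}\,q_t^\theta$. So the initial errors are finite, and they are bounded for $\theta$ near $p$.

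**Part (a).** Take $p$, $\delta$ and $\theta$ as in Lemma 6. By Cauchy–Schwarz, (5) and Lemma 5,

$$\|\tilde f^\tau-\tilde f^0\|_p^2\le2B\tau\delta^2,\qquad\|\tilde f^0-\tilde f_p\|_p^2\ge\frac{c\,\delta}{\sqrt{\log(1/\delta)}}.$$

Choose $\delta=c_1/(\tau\sqrt{\log\tau})$, so that $\log(1/\delta)\le2\log\tau$ for large $\tau$. If $c_1$ is small, the first bound is at most a quarter of the second. The curve has then moved at most half of its initial distance to $\tilde f_p$. The second bound is at least a constant times $1/(\tau\log\tau)$, and the triangle inequality finishes the proof.

**Part (b).** For each $u<1$, the velocity $v_p$ is smooth and globally Lipschitz in $x$ on $[0,u]$. Let $Y_t=f_p(0,t,X_0)$ and $e_\tau(t,u)=(\tilde f^\tau-\tilde f_p)(t,u,Y_t)$. By (1), $\tilde f_p$ is stationary for (6). Along trajectories, (6) therefore becomes

$$\partial_\tau e=-2e+2(u-t)\partial_te.$$

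By characteristics, its unique solution is

$$e_\tau(t,u)=e^{-2\tau}\,e_0\big(u-(u-t)e^{-2\tau},\,u\big).$$

A change of variables gives $\int_0^u|e_\tau|^2dt\le e^{-2\tau}\int_0^u|e_0|^2dt$. On the diagonal, $|e_\tau|^2=e^{-4\tau}|e_0|^2$. Integrating over $u$ and $X_0$ proves the claim. ∎
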